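# TROPICAL LINEAR SYSTEMS WITHOUT A LINE OF SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a tropical matrix with $n\ge 2$ columns and Kapranov rank $n-1$ has tropical rank at least $\lceil (3n-2)/4\rceil$, and we construct square matrices attaining this bound for every $n\ge 2$. For integer matrices of smaller tropical rank, a tropical line of solutions is found in pseudo-polynomial time. Deciding whether such a line exists is NP-complete, even for tropical rank at most $3n/4+n^{\varepsilon}$ with any fixed $\varepsilon>0$.

**Keywords.** Tropical linear systems, tropical lines, tropical rank, Kapranov rank, NP-completeness.

**Subject classification.** 15A80, 68Q17, 68Q25.

## Introduction

Let $A=(a_{i,j})$ be an $(m\times n)$-matrix over $\mathbb Z_\infty=\mathbb Z\cup\{\infty\}$, where $n\ge2$. A vector $x$ is a *solution* of the tropical linear system

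$$(0.1)\qquad \min_{1\le j\le n}\{a_{i,j}+x_j\},\quad 1\le i\le m,$$

if each of these minima is infinite or is attained at least twice. The solution $(\infty,\dots,\infty)$ is called *trivial*.

A square matrix is *tropically non-singular* if its minimal assignment is finite and unique. The *tropical rank* $\operatorname{trk}(A)$ is the largest size of such a submatrix of $A$. Let $K$ be the field of complex Puiseux series in $t$, with the conventions $\operatorname{ord}0=\infty$ and $t^\infty=0$. A *lifting* of $A$ is a matrix over $K$ whose entries have orders $a_{i,j}$. The *Kapranov rank* $\operatorname{Krk}(A)$ is the least rank of a lifting.

Grigoriev (2013, Corollary 4.1) proved that

$$(0.2)\qquad \text{(0.1) has a non-trivial solution in }\mathbb Z_\infty^n\iff \operatorname{trk}(A)\le n-1\iff \operatorname{Krk}(A)\le n-1.$$

He also showed that these conditions can be tested in time polynomial in $M,n,m$ when the finite entries lie in $[0,M]$, and that the problem is in $NP\cap coNP$. We determine what remains of these results when one asks for Kapranov rank at most $n-2$.

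In Section 1, we recall that $\operatorname{Krk}(A)\le n-2$ holds exactly when the solution set contains a *tropical line*, that is, the image under $\operatorname{ord}$ of a two-dimensional subspace of $K^n$.

In Section 2, we prove that

$$(0.3)\qquad \operatorname{trk}(A)<\left\lceil \frac{3n-2}{4}\right\rceil\ \Longrightarrow\ \operatorname{Krk}(A)\le n-2 .$$

The proof is an algorithm which under this hypothesis finds a line in time polynomial in $M,n,m$.

In Section 3, we show that (0.3) is sharp for every $n\ge2$. We give an explicit $(n\times n)$-matrix of Kapranov rank $n-1$ and tropical rank $\lceil(3n-2)/4\rceil$. Thus, for $d\ge1$, a matrix with $n$ columns, tropical rank at most $n-d$ and no line of solutions exists if and only if $n\ge 4d-2$.

In Section 4, we prove that testing $\operatorname{Krk}(A)\le n-2$ is NP-complete. It is NP-hard for matrices with entries $0,1$. It is also NP-hard for matrices with polynomially bounded finite entries and tropical rank at most $3n/4+n^\varepsilon$, for any fixed $\varepsilon>0$. In contrast, the condition $\operatorname{trk}(A)\le n-2$ is checked by $n$ solvability tests, cf. Akian *et al.* (2012, Corollary 4.17).

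For finite entries, (0.2) goes back to Develin *et al.* (2005), and its first equivalence appears in Izhakian & Rowen (2009) and Akian *et al.* (2012). Applying (0.2) to two halves of the columns yields a line when $\operatorname{trk}(A)\le n/2-1$. We know of no better earlier bound for general $n$. The case $n=5$ of (0.3) is the theorem of Chan *et al.* (2011) on the $4\times4$ minors of matrices with five columns. The case $n=6$ of the sharpness statement is the example of Shitov (2010), and Shitov (2013) found all the sizes for which minors form a tropical basis. We know of no earlier matrix with Kapranov rank $n-1$ and tropical rank below $n-2$.

Large gaps between the two ranks were obtained by Kim & Roush (2006) and by Shitov (2017). The latter achieves tropical rank $o(n^{1/2+\varepsilon})$ with Kapranov rank $n-o(n)$. By (0.3), the term $o(n)$ there cannot be replaced by $1$. Both papers count parameters, whereas our obstruction compares volumes of lattices. Kim & Roush (2006) also proved that recognizing Kapranov rank $3$ is NP-hard.

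## 1. Liftings with a prescribed kernel

Write $[n]=\{1,\dots,n\}$ and $O=\{f\in K:\operatorname{ord}f\ge0\}$. Denote by $T_i(x)$ the set of columns at which the $i$-th minimum in (0.1) is attained, and put $T_i(x)=\emptyset$ if this minimum is infinite. So $x\in\mathbb Q_\infty^n$ is a solution iff $|T_i(x)|\ne1$ for all $i$. Solutions are closed under coordinatewise minimum and under adding a constant to all coordinates. A *tight pair* of $x$ is a set $T_i(x)$ with exactly two elements.

The first lemma below is standard. The second is the criterion used by Chan *et al.* (2011, Propositions 4.2 and 4.3). We include proofs which allow infinite entries.

**Lemma 1.1.** *A subspace $V\subset K^n$ lies in the kernel of some lifting of $A$ iff $\operatorname{ord}X$ is a solution of (0.1) for every $X\in V$.*

**Proof.** Necessity holds because a vanishing sum cannot have a unique term of least finite order.

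For sufficiency, fix a row $i$ and put
$$L=\{j:a_{i,j}<\infty\},\qquad W=\{(t^{a_{i,j}}X_j)_{j\in L}:X\in V\}.$$
It suffices to find $\varphi\in K^L$ orthogonal to $W$ with all coordinates of order $0$. The entries $t^{a_{i,j}}\varphi_j$, completed by zeros, then lift the row. We may assume $W\ne0$.

In a matrix whose rows form a basis of $W$, choose a maximal minor of least order, with column set $P$. Change the basis so that these columns form the identity matrix. By Cramer's rule, the other entries $c_{p,j}$, where $p\in P$ and $j\in L\setminus P$, lie in $O$. By the hypothesis, for each $p$ some $c_{p,j}$ has order $0$. Choose generic non-zero complex numbers $\varphi_j$ for $j\in L\setminus P$. Then each $\varphi_p:=-\sum_jc_{p,j}\varphi_j$ has order $0$. □

**Lemma 1.2.** *Let $x,y$ be non-trivial solutions with no common tight pair, and let $\min\{x,y\}$ have at least two finite coordinates. Then the vectors $X=(t^{x_j})_j$ and $Y=(j\,t^{y_j})_j$ span a plane in the kernel of a lifting of $A$. In particular, $\operatorname{Krk}(A)\le n-2$.*

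**Proof.** The assumption on finite coordinates makes $X,Y$ linearly independent. We check the condition of Lemma 1.1 for $Z=\alpha X+\beta Y$, where we may assume $\alpha\beta\ne0$. Fix a row $i$ and put
$$\mu=\operatorname{ord}\alpha+\min_j\{a_{i,j}+x_j\},\qquad \nu=\operatorname{ord}\beta+\min_j\{a_{i,j}+y_j\}.$$
Unless $\mu=\nu<\infty$, the set $T_i(\operatorname{ord}Z)$ equals $T_i(x)$ or $T_i(y)$.

Let $\mu=\nu<\infty$. Then $U=T_i(x)\cup T_i(y)$ has at least three elements, and $a_{i,j}+\operatorname{ord}Z_j\ge\mu$ for all $j$. For $j\in U$, equality can fail only if $\alpha_0+j\beta_0=0$, where $\alpha_0,\beta_0$ are the leading coefficients of $\alpha,\beta$. This excludes at most one $j$, so the minimum is attained at least twice. □

## 2. Finding a line of solutions when the tropical rank is small

In this section, all vectors lie in $\mathbb Z_\infty^n$, and the finite entries of $A$ lie in $[0,M]$ with $M\ge1$. Put
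$$q=\lfloor (n+2)/4\rfloor,\qquad B=(M+1)\cdot n .$$
Then $q\ge1$, $n\le4q+1$ and $n-q=\lceil(3n-2)/4\rceil$. We call a set of columns *independent* if the system formed by these columns has only the trivial solution. By (0.2), the size of an independent set is at most $\operatorname{trk}(A)$.

**Theorem 2.1.** *There is an algorithm of complexity $O(M\cdot\log(M\cdot n)\cdot n^4\cdot m)$ which outputs either two solutions satisfying the hypotheses of Lemma 1.2, or an independent set of at least $n-q$ columns. Consequently, (0.3) holds for every matrix over $\mathbb Z_\infty$ with $n\ge2$ columns.*

The algorithm first looks for a solution whose tight pairs avoid $2q$ of the columns. It then looks for a second solution with no tight pair among the remaining columns. The next lemma is a variant of Lemma 2.2 of Grigoriev (2013).

**Lemma 2.2.** *Let $x$ be a solution which is finite on a set $L\subset[n]$ and satisfies $x_j-x_l>M$ for all $l\in L$, $j\notin L$. Add $\lambda\in\mathbb Z_\infty$ to all coordinates outside $L$, and suppose that the resulting vector $x'$ satisfies the same inequalities. Then $x'$ is a solution. If $\lambda=\infty$, every tight pair of $x'$ is a tight pair of $x$ contained in $L$.*

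**Proof.** If row $i$ has a finite entry in $L$, then $T_i(x')=T_i(x)\subset L$. Otherwise, all finite terms of this row are shifted by $\lambda$. □

For every vector $v$ there is a least solution $\pi(v)\ge v$, possibly trivial, because solutions are closed under minimum. We compute it by the usual raising process. Start with $w=v$, and while some row has $T_i(w)=\{j\}$, increase $w_j$ by $1$. This preserves $w\le\pi(v)$, since a vector $y\ge w$ with $y_j=w_j$ also has $T_i(y)=\{j\}$.

Put $x^0=\pi(0)$. If $x^0$ is non-trivial, its least coordinate is $0$. Its consecutive finite values differ by at most $M+1$, by Lemma 2.2 with $\lambda=-1$. So its finite coordinates do not exceed $B$. When computing $x^0$, we may therefore replace any coordinate exceeding $B$ by $\infty$, and at most $n(B+1)$ increments are needed.

Every solution is infinite wherever $x^0$ is, since it can be shifted to be non-negative. We call a non-negative solution *full* if it is finite wherever $x^0$ is. We say that $J\subset[n]$ *pins* $x$ if every solution $y\ge0$ with $y_j\ge x_j$ for all $j\in J$ satisfies $y\ge x$. The empty set pins $x^0$, and any superset of a set pinning $x$ also pins $x$.

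**Lemma 2.3.** *If $J$ pins $x$ and $\min_jx_j>0$, then the columns outside $J$ are independent.*

**Proof.** Otherwise, there is a solution $y$ which is infinite on $J$ and has least coordinate $0$. Since $J$ pins $x$, we get $y\ge x$, a contradiction. □

The main step is the following exchange property. Here $e_k$ denotes the ordinary $k$-th unit vector.

**Lemma 2.4.** *Let $\{k,l\}$ be a tight pair of a full solution $x$, and put $x'=\pi(x+e_k)$.*

*i) We have $x+e_k+e_l\le x'\le x+1$ and $x'=\pi(x+e_l)$. In particular, $x'$ is full.*

*ii) If $J\cup\{k,l\}$ pins $x$, then each of $J\cup\{k\}$ and $J\cup\{l\}$ pins $x'$.*

**Proof.** Let $T_i(x)=\{k,l\}$, and let $\mu$ be the value of the $i$-th minimum. All other terms of row $i$ are at least $\mu+1$.

i) Since $x+1$ is a solution, $x+e_k\le x'\le x+1$. If $x'_l=x_l$, then $T_i(x')=\{l\}$, which is impossible. Hence $x'\ge x+e_l$, and so $x'\ge\pi(x+e_l)$. The reverse inequality follows by symmetry.

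ii) We first show that $J\cup\{k\}$ pins $x$. Suppose that a solution $y\ge0$ satisfies $y_j\ge x_j$ on $J\cup\{k\}$, but $y\not\ge x$. As $x$ is full, it is finite wherever $y$ is. Thus
$$\delta=\max\{x_j-y_j:\ y_j<\infty\}$$
is a positive integer. The non-negative solution $z=\min\{x,\ y+\delta-1\}$ satisfies $x-1\le z\le x$ and $z\ne x$, and it agrees with $x$ on $J\cup\{k\}$.

Since $J\cup\{k,l\}$ pins $x$, we must have $z_l=x_l-1$. Evaluate row $i$ at $z$. Its $l$-th term is $\mu-1$, its $k$-th term is $\mu$, and all other terms are at least $\mu$. So $T_i(z)=\{l\}$, a contradiction.

Now let a solution $y\ge0$ satisfy $y_j\ge x'_j$ on $J\cup\{k\}$. By what was just proved, $y\ge x$. Also $y_k\ge x_k+1$, so $y\ge\pi(x+e_k)=x'$. The statement for $J\cup\{l\}$ is symmetric, in view of i). □

**Lemma 2.5.** *Given $S\subset[n]$, one can find within the complexity bound of Theorem 2.1 either an independent set of at least $n-q$ columns, or a non-trivial solution $\tilde x$. In the second case, if $\tilde x$ has a tight pair inside $S$, one also finds $q$ disjoint pairs in $S$, none of which meets any tight pair of $\tilde x$ inside $S$.*

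**Proof.** We maintain a full solution $x$ and a family $\mathcal P$ of at most $q$ disjoint pairs in $S$. A *transversal* of $\mathcal P$ consists of one element from each pair. The invariant is

$$(2.6)\qquad \text{every transversal of }\mathcal P\text{ pins }x.$$

Initially, $x=x^0$ and $\mathcal P=\emptyset$. Call a tight pair $\{k,l\}$ of $x$ *low* if it lies in $S$ and $x_k,x_l\le B$. Repeat the following steps.

1. If $\min_jx_j>0$, output the complement of a transversal and halt. It is independent by Lemma 2.3.
2. Look for a low pair $\{k,l\}$. When $|\mathcal P|=q$, require it to meet a member of $\mathcal P$. If there is no such pair, leave the loop.
3. Delete from $\mathcal P$ all members meeting $\{k,l\}$, insert $\{k,l\}$, and replace $x$ by $\pi(x+e_k)$.

The new family again consists of at most $q$ disjoint pairs. Each of its transversals has the form $J\cup\{k\}$ or $J\cup\{l\}$, where $J$ is a transversal of the retained members. The set $J\cup\{k,l\}$ contains a transversal of the old family, so it pins the old vector. Hence Lemma 2.4 shows that (2.6) is preserved.

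Each iteration increases a coordinate which is at most $B$. So there are at most $n(B+1)$ iterations. By Lemma 2.4 i), an iteration needs at most $n$ increments, each found with $O(m\cdot n)$ operations on numbers of $O(\log(M\cdot n))$ bits. This gives the complexity bound.

Suppose that the loop is left at step 2, so that $\min_jx_j=0$. List the coordinates of $x$ in increasing order, and let $L$ index the longest initial segment whose consecutive values differ by at most $M$. The coordinates in $L$ are at most $B$. Replace all other coordinates by $\infty$. By Lemma 2.2, we obtain a non-trivial solution $\tilde x$ whose tight pairs inside $S$ are low pairs of $x$. By step 2, either there are no low pairs, or $|\mathcal P|=q$ and no low pair meets a member of $\mathcal P$. □

**Proof (of Theorem 2.1).** Suppose first that some column $j$ is entirely infinite. Compute the least non-negative solution for the other $n-1\ge n-q$ columns. If it is trivial, output these columns. Otherwise, extend it by $\infty$ at $j$ and output it together with a vector which is finite only at $j$. The latter is a solution without tight pairs.

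Now assume that no column is entirely infinite. Then every non-trivial solution has at least two finite coordinates. We apply Lemma 2.5 at most twice, and stop if it returns an independent set.

First take $S=[n]$, obtaining a solution $x$. If $x$ has no tight pairs, output $x$ and $y=x$. Otherwise, all tight pairs of $x$ lie in the complement $S'$ of the union of $q$ disjoint pairs, and
$$|S'|=n-2q\le2q+1.$$
Apply Lemma 2.5 to $S'$, obtaining a solution $y$. If $y$ had a tight pair inside $S'$, then $S'$ would contain $q+1$ disjoint pairs, which is impossible. Thus $x$ and $y$ have no common tight pair.

Finally, adding a constant to all entries changes neither rank. So (0.3) follows for arbitrary matrices over $\mathbb Z_\infty$. □

**Remark 2.7.** *Implication (0.3) also holds for matrices over $\mathbb R$, with real exponents allowed in liftings. For rational matrices, it follows by scaling. The matrices of tropical rank at most $r$ form a finite union of rational polyhedral cones, in which rational points are dense. The matrices of Kapranov rank at most $n-2$ form a tropical variety (Develin et al. 2005), which is closed.*

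## 3. Systems of the least tropical rank without a line

**Theorem 3.1.** *For every $n\ge2$, there is an $(n\times n)$-matrix with integer entries in $[0,n^2/8]$, Kapranov rank $n-1$ and tropical rank $\lceil(3n-2)/4\rceil$.*

For integers $N\ge h\ge2$, let $C_{N,h}$ be the $(2N\times2N)$-matrix with blocks $C_{k,l}$, $0\le k,l<N$, given by
$$C_{k,k}=\begin{pmatrix}0&0\\ N&N+1\end{pmatrix},\qquad C_{k,k-s}=\begin{pmatrix}hs&hs\\ hs&hs\end{pmatrix},\quad 1\le s<N,$$
where block indices are taken modulo $N$. For example,
$$C_{3,2}=\begin{pmatrix}0&0&4&4&2&2\\3&4&4&4&2&2\\2&2&0&0&4&4\\2&2&3&4&4&4\\4&4&2&2&0&0\\4&4&2&2&3&4\end{pmatrix}$$
is the matrix with $N=3$ and $h=2$. We call the two columns of a block *twins*.

Doubling of this kind is used in Shitov (2010, 2017). The weights were suggested by the networks which separate length-bounded cuts from length-bounded flows, see Baier *et al.* (2010). In those networks, every short path must use more than half of a set of shortcuts.

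Suppose that a vector has equal coordinates on twins. Call a term of a row *doubled* if the row has the same entry in the twin column. The vector satisfies the row provided that every other term is at least as large as some doubled term.

**Lemma 3.2.** *Any $h$ blocks of columns of $C_{N,h}$ support a non-trivial solution with equal coordinates on twins. Hence $\operatorname{trk}(C_{N,h})\le N+h-1$.*

**Proof.** Let the blocks be $k_1<\dots<k_h$. Give both coordinates of block $k_i$ the value
$$\xi_i=hk_i-Ni,$$
and make all other coordinates infinite. Finite terms that are not doubled occur only in the second row of a block $k_i$. They are $N+\xi_i$ and $N+1+\xi_i$. We have
$$N+\xi_i=h(k_i-k_{i-1})+\xi_{i-1}\quad(i>1),\qquad N+\xi_1=h(k_1-k_h+N)+\xi_h,$$
and the right-hand sides are doubled terms of that row. So the vector is a solution.

Any $N+h$ columns include $h$ complete blocks. By (0.2), they contain no non-singular submatrix of size $N+h$. □

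A *lattice* in $K^\kappa$ is a finitely generated $O$-submodule which spans $K^\kappa$.

**Lemma 3.3.** *Let $\Lambda_k$, $k\in\mathbb Z$, be lattices in $K^\kappa$ with $\Lambda_{k-N}=t^{hN}\Lambda_k$. Suppose that for each $k$ there is a vector $b_k$ such that*

$$(3.4)\qquad \Lambda_k=\Lambda_{k-1}+O\,b_k,\qquad t^Nb_k\in\Lambda_{k-1}.$$

*Then $\kappa\le N/h$.*

**Proof.** Assume $\kappa\ge1$. Let $\omega_k$ be the least order of the determinant of $\kappa$ vectors from $\Lambda_k$. By multilinearity, it is finite and is attained on vectors from any generating set of $\Lambda_k$.

Take the generating set $\Lambda_{k-1}\cup\{b_k\}$. A non-zero determinant uses $b_k$ at most once. Replacing $b_k$ by $t^Nb_k$ shows that $\omega_{k-1}\le\omega_k+N$. Hence $\omega_{-N}\le\omega_0+N^2$. On the other hand, $\omega_{-N}=\omega_0+\kappa hN$. □

**Lemma 3.5.** *The kernel of every lifting of $C_{N,h}$ has dimension at most $N/h$.*

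**Proof.** Write a basis of the kernel as the columns of a $(2N\times\kappa)$-matrix. Let $z_k,z'_k\in K^\kappa$ be its two rows belonging to block $k$. These $2N$ vectors span $K^\kappa$. For all $k\in\mathbb Z$, put
$$b_k=t^{-hk}z_{k\bmod N},\qquad b'_k=t^{-hk}z'_{k\bmod N},\qquad \Lambda_k=\sum_{l\le k}(O\,b_l+O\,b'_l).$$
Since $b_{l-N}=t^{hN}b_l$ and $b'_{l-N}=t^{hN}b'_l$, each $\Lambda_k$ is a lattice, and $\Lambda_{k-N}=t^{hN}\Lambda_k$.

The two rows of block $k$ of the lifting give linear relations among the vectors $z_l,z'_l$. Multiply them by $t^{-hk}$. The terms from block $k-s$ become $O$-multiples of $b_{k-s}$ and $b'_{k-s}$. Therefore,
$$\alpha b_k+\alpha'b'_k\in\Lambda_{k-1},\qquad t^N(\beta b_k+t\beta'b'_k)\in\Lambda_{k-1},$$
where $\alpha,\alpha',\beta,\beta'$ have order $0$.

The first relation gives $\Lambda_k=\Lambda_{k-1}+O\,b_k$. Using it to eliminate $b'_k$ from the second, we get
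$$t^N(\beta-t\beta'\alpha/\alpha')\,b_k\in\Lambda_{k-1}.$$
The factor in parentheses has order $0$. Thus (3.4) holds, and Lemma 3.3 applies. □

**Proof (of Theorem 3.1).** Write $n=4q-2+s$ with $0\le s\le3$. For $q\ge2$, start with $C_{2q-1,q}$. It has size $4q-2$ and entries at most $2q(q-1)\le n^2/8$. By Lemmas 3.2 and 3.5, its tropical rank is at most $3q-2$, and its Kapranov rank is at least $4q-3$. For $q=1$, the $(2\times2)$-matrix of zeros has the same properties.

Given a matrix $A$ with entries in $[0,M]$, $M\ge1$, form $A^+$ by adding one row and one column. Put $0$ at their intersection and $M$ in their other positions.

In a lifting of $A^+$, eliminating the corner entry changes the old entries by series of order $2M>M$. This leaves a lifting of $A$, so $\operatorname{Krk}(A^+)\ge\operatorname{Krk}(A)+1$.

If a non-singular submatrix of $A^+$ contains both the new row and the new column, its minimal assignment uses the corner, again because $2M>M$. Deleting the row and the column of an assigned entry preserves non-singularity. Hence at most one such deletion turns any non-singular submatrix of $A^+$ into one of $A$. So $\operatorname{trk}(A^+)\le\operatorname{trk}(A)+1$.

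Apply this operation $s$ times, with $M=\max\{1,2q(q-1)\}$. The resulting matrix has size $n$, tropical rank at most $n-q$ and Kapranov rank at least $n-1$. Both bounds are equalities, by Theorem 2.1 and (0.2), respectively. □

## 4. NP-completeness of testing for a line of solutions

**Theorem 4.1.** *The problem of testing whether $\operatorname{Krk}(A)\le n-2$, for an $(m\times n)$-matrix $A$ over $\mathbb Z_\infty$ given in binary, is NP-complete. It remains NP-hard on each of the following classes:*

*i) matrices with entries $0,1$ and $\operatorname{Krk}(A)\le n-1$;*

*ii) for any fixed $\varepsilon>0$, matrices with finite entries in $[0,n^2]$ and $\operatorname{trk}(A)\le 3n/4+n^\varepsilon$.*

For membership in NP, we use the description of tropical lines by tree metrics due to Speyer & Sturmfels (2004). We spell it out to cover infinite values.

**Lemma 4.2.** *We have $\operatorname{Krk}(A)\le n-2$ iff there is a symmetric $(n\times n)$-matrix $p$ over $\mathbb Q_\infty$, with infinite diagonal and some finite entry, such that:*

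*a) for all distinct $j,k,l,s$, the minimum of $p_{j,k}+p_{l,s}$, $p_{j,l}+p_{k,s}$, $p_{j,s}+p_{k,l}$ is infinite or attained at least twice;*

*b) every column of $p$ is a solution of (0.1).*

**Proof.** Describe a plane $V\subset K^n$ by the rows $z_1,\dots,z_n\in K^2$ of a basis matrix. Then $V$ contains the vectors $Y^k=(\det(z_j,z_k))_j$. If $V$ lies in the kernel of a lifting, the matrix $p_{j,k}=\operatorname{ord}\det(z_j,z_k)$ satisfies b). It satisfies a) by the Plücker relations.

Conversely, let $p$ be given, say with $p_{1,2}<\infty$. Put $G=\{j:p_{1,j}<\infty\}$ and $d_{j,k}=p_{j,k}-p_{1,j}-p_{1,k}$ for $j,k\in G$. By a), $d_{j,l}\ge\min\{d_{j,k},d_{k,l}\}$. Hence there are $\zeta_j\in K$ with $\operatorname{ord}(\zeta_j-\zeta_k)=d_{j,k}$. Indeed, choose them successively as $\zeta_j=\zeta_k+c\,t^{d_{j,k}}$, where $k$ is an earlier index maximizing $d_{j,k}$ and $c\in\mathbb C$ is generic. Put
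$$z_j=t^{p_{1,j}}(1,\zeta_j)\quad(j\in G),\qquad z_j=t^{p_{2,j}-p_{1,2}}(0,1)\quad(j\notin G).$$
Then $\operatorname{ord}\det(z_j,z_k)=p_{j,k}$. This is immediate if $j,k\in G$ or if the indices $1,2,j,k$ are not distinct. Otherwise, it follows from a) applied to $1,2,j,k$.

It remains to check the condition of Lemma 1.1 for the resulting plane $V$. Suppose that $X\in V$ has $T_i(\operatorname{ord}X)=\{k\}$. Then $z_k\ne0$, so $Y=Y^k$ is non-zero, while $Y_k=0$. Among the indices with $Y_l\ne0$, choose $l$ maximizing $\operatorname{ord}(X_l/Y_l)$, and put $X'=X-(X_l/Y_l)Y$.

We have $\operatorname{ord}X'\ge\operatorname{ord}X$ and $X'_k=X_k$, so $T_i(\operatorname{ord}X')=\{k\}$. But $X'_l=0$ and $z_l\ne0$, so $X'$ is proportional to $Y^l$. This contradicts b). □

For hardness, we use *rules* $P\to w$, where $P$ is a non-empty set of variables and $w\notin P$ is a variable. A *model* assigns a vector $z_w$ to each variable so that, for each rule, $z_w$ lies in the span of the vectors assigned to $P$.

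Let $\Phi$ be a formula in conjunctive normal form with three literals per clause. Introduce variables $u,v,g$. For each clause $c$, introduce variables $c_1,c_2,c_3$ for its three occurrences of literals, and two more variables $c_{12},c_{23}$. The rules are:

- $\{u,v\}\to w$ for every variable $w\ne u,v$, and $\{g,u\}\to v$;
- $u\to c_1$, $\ c_{12}\to c_1$, $\ c_{12}\to c_2$, $\ c_{23}\to c_2$, $\ c_{23}\to c_3$, $\ v\to c_3$ for every clause $c$;
- $\{g,w_1,w_2\}\to u$ whenever $w_1,w_2$ are occurrences of opposite literals.

**Lemma 4.3.** *If a model over some field has $z_u,z_v$ linearly independent, then $\Phi$ is satisfiable. If $\Phi$ is satisfiable, there is a model in $\mathbb C^2$ with $z_u=(1,0)$ and $z_v=(0,1)$.*

**Proof.** Let $z_u,z_v$ be independent. If the vectors of $c_1,c_2,c_3$ were all non-zero, the second group of rules would make $z_u$ proportional to $z_v$. So every clause has an occurrence with zero vector. If two opposite occurrences had zero vectors, then $z_u$, and hence $z_v$, would lie in the span of $z_g$. Thus all occurrences with zero vectors can be made true simultaneously.

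Conversely, take a satisfying assignment and choose a true occurrence $c_i$ in each clause. Assign to $c_j$ the vector $z_u$, $0$ or $z_v$ according as $j<i$, $j=i$ or $j>i$. The vectors of $c_1,c_2$ span a line, and we assign its generator to $c_{12}$. We treat $c_{23}$ in the same way, and put $z_g=(1,1)$. Of two opposite occurrences, at least one has vector $z_u$ or $z_v$, which together with $z_g$ spans $\mathbb C^2$. So all the rules hold. □

**Proof (of Theorem 4.1).** To prove membership in NP, guess the infinite entries of $p$ in Lemma 4.2, and two terms attaining each finite minimum in a) and b). What remains is the feasibility of a linear program of polynomial size.

*Class i).* Define a matrix $R$ with twin columns $w,w'$ for each variable $w$. For each variable $w$, there is a row with zeros at $w,w'$. For each rule $P\to w$, there is a row with zeros at $w$ and at both columns of each member of $P$. All other entries are $\infty$. Let $R_1$ be obtained from $R$ by replacing $\infty$ with $1$, and let $\rho$ be the number of columns. The zero vector solves $R_1$, so $\operatorname{Krk}(R_1)\le\rho-1$.

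Let $z_w,z_{w'}$ be the rows of a matrix whose columns are annihilated by a lifting of $R$. Then

$$(4.4)\qquad O\,z_{w'}=O\,z_w\ \text{ for each }w,\qquad z_w\in\sum_{s\in P}O\,z_s\ \text{ for each rule }P\to w .$$

So these rows give a model, and they all lie in the span of $z_u,z_v$.

If $R_1$ has a lifting of rank at most $\rho-2$, its constant terms form a lifting of $R$ of rank at most $\rho-2$. A basis of the kernel then gives a model with $z_u,z_v$ independent. Hence $\Phi$ is satisfiable.

Conversely, take the model in $\mathbb C^2$ from Lemma 4.3, and consider the plane of vectors

$$(4.5)\qquad X_w=X_{w'}=z_w\cdot(\alpha,\beta),\qquad \alpha,\beta\in K.$$

For each rule, $X_w$ is a complex linear combination of the $X_s$, $s\in P$. So $\operatorname{ord}X_w\ge\min_{s\in P}\operatorname{ord}X_s$. Therefore, in both $R$ and $R_1$, every term is at least as large as a doubled term of its row. Lemma 1.1 gives $\operatorname{Krk}(R_1)\le\rho-2$.

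*Class ii).* Put $h=\rho^{\lceil1/\varepsilon\rceil}$ and $N=2h-1$. Delete the rows and columns of block $0$ from $C_{N,h}$, and add the rows and columns of $R$. Then make two further changes.

- In both rows of block $k$, $1\le k<N$, put $hk$ in the columns $u,u',v,v'$.
- For each $w\in\{u,v\}$, add a *closing row*. It has $N$ in column $w$ and $h(N-l)$ in both columns of block $l$, $1\le l<N$.

All unspecified entries are $\infty$. The resulting matrix $A$ has $n=4h-4+\rho$ columns, and its finite entries lie in $[0,n^2]$.

The solutions from Lemma 3.2 which avoid block $0$, extended by $\infty$, are solutions of $A$. Any $N-1+h$ columns from blocks $1,\dots,N-1$ include $h$ complete blocks. Adding one column increases the tropical rank by at most $1$, so
$$\operatorname{trk}(A)\le N+h-2+\rho=3n/4+\rho/4\le3n/4+n^\varepsilon .$$

Suppose that $\Phi$ is unsatisfiable. Consider the rows of a basis matrix of the kernel of a lifting of $A$, and let $\kappa$ be the dimension of this kernel. By (4.4) and Lemma 4.3, the vectors $z_u,z_v$ are linearly dependent. Hence one of them generates the module $O\,z_u+O\,z_v$. Denote it by $z_0$, and put $z'_0=z_0$. By (4.4), the rows belonging to all columns of $R$ lie in $O\,z_0$.

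Now define $b_k$ and $\Lambda_k$ as in the proof of Lemma 3.5. For $k\not\equiv0\pmod N$, that proof gives (3.4) without change. For $k\equiv0\pmod N$, the first part of (3.4) holds by definition, and the second follows from the closing row corresponding to $z_0$. By Lemma 3.3, $\kappa\le N/h<2$. Thus $\operatorname{Krk}(A)\ge n-1$.

Suppose that $\Phi$ is satisfiable. In the plane (4.5), we have $X_u=\alpha$ and $X_v=\beta$. We extend this plane to the other columns. For $1\le i\le h-1$, put $t^{hk-Ni}\alpha$ in both columns of block $k=i$, and $t^{hk-Ni}\beta$ in both columns of block $k=h-1+i$.

The rows of $R$ have already been checked. Apart from them, only the second rows of the blocks and the closing rows contain finite terms that are not doubled.

Consider a block $k$ with value $t^{hk-Ni}\gamma$, where $\gamma\in\{\alpha,\beta\}$. The least term of its second row that is not doubled is
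$$hk-N(i-1)+\operatorname{ord}\gamma.$$
For $i>1$, it equals the doubled term from block $k-1$. For $i=1$, it equals the doubled term from $u$ or $v$. In a closing row, the term $N+\operatorname{ord}\gamma$ equals the doubled term
$$h(N-k)+hk-N(h-1)+\operatorname{ord}\gamma$$
from the corresponding block with $i=h-1$. So Lemma 1.1 gives $\operatorname{Krk}(A)\le n-2$. □
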